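# A Short Proof of the Consistency of the Largest Gaps Algorithm for the Latent Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *Largest Gaps* algorithm clusters the rows and columns of a binary matrix from its marginals. Brault and Channarond showed that, under the latent block model, it consistently recovers the numbers of classes, both partitions and all the parameters. We prove their theorem, with the same assumptions and constants, from a single application of Hoeffding's inequality. Once every row and every column has typical frequencies, all the conclusions follow deterministically. No separate probabilistic analysis of empty classes, plug-in estimators or random block sizes is needed. The argument also gives a two-term non-asymptotic bound and extends to parameters that vary with the size of the matrix.

**Keywords:** Latent Block Model · Largest Gaps Algorithm · Model Selection · Consistency

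## 1 Introduction

Co-clustering summarizes a data table by grouping its rows and its columns, and is used in fields such as genomics and recommendation. The Latent Block Model (LBM) of Govaert and Nadif [7] gives it a probabilistic form: each row and each column has a hidden label, and the law of a cell depends only on its two labels. The model is usually fitted by iterative variational or Bayesian methods [7, 9]. The asymptotic behaviour of the posterior law of the labels is studied in [10], and that of the likelihood estimators in [4].

A cheaper method is to sort the marginals and cut at the large gaps. Channarond, Daudin and Robin [5] introduced this *Largest Gaps* (LG) algorithm for the Stochastic Block Model, extending a two-class procedure of Snijders and Nowicki [11]. Brault and Channarond [3] adapted it to the LBM. Their main result, Theorem 2 of [3], states that model selection, classification and estimation are all consistent. (We use the numbering of the revised version of [3].)

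The proofs in [3] and [5], which are the only ones we know, have two stages. The first bounds the probability of a classification error. The second studies the estimators computed from the true labels, and has to deal with averages over blocks whose sizes are products of random class sizes.

In this article the second probabilistic stage is removed. We control a few binomial frequencies in each row, instead of the row mean alone. A block total is a sum of contributions of single rows, so the control passes to the blocks by averaging, whatever their sizes.

The ingredients are classical. The triangle inequality that separates the classes is the one used in [5] and [3]. The counts of ones of a row within each column class form its *degree profile* in the sense of Abbe and Sandon [1], and typicality is a standard device of information theory [6]. Our contribution is the observation that this one event implies the whole theorem.

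The model, the algorithm and the assumptions are recalled in Sections 2, 3 and 4. The results are stated in Section 5 and discussed in Section 6. The complete proof of the main theorem is in Appendices A and B. Appendices C and D are complements that it does not use. They treat varying parameters and show that two accompanying statements of [3] need correction.

## 2 Notations and model

The observation is a matrix $(X_{ij})\in\{0,1\}^{n\times d}$. The row labels $Z_1,\dots,Z_n$ have law $\pi$ on $\{1,\dots,g\}$, the column labels $W_1,\dots,W_d$ have law $\rho$ on $\{1,\dots,m\}$, and all these labels are independent. Given the labels, the cells are independent and $X_{ij}$ is Bernoulli with parameter $\alpha_{Z_iW_j}\in[0,1]$.

The symbols $g$, $m$ and $\theta=(\pi,\rho,\alpha)$ always denote the true values. We write $W_{j\ell}=\mathbf 1\{W_j=\ell\}$ and

$$
\tau_k=\sum_{\ell=1}^m\rho_\ell\,\alpha_{k\ell},\qquad \xi_\ell=\sum_{k=1}^g\pi_k\,\alpha_{k\ell}.
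$$

## 3 Algorithm *Largest Gaps*

### 3.1 Main ideas

Fix a row $i$ and condition only on its label $Z_i=k$. The pairs $(W_j,X_{ij})$, $1\le j\le d$, are then independent and identically distributed. Hence each of the $2m+1$ frequencies

$$
\overline X_i=\frac1d\sum_{j=1}^d X_{ij},\qquad
R_\ell=\frac1d\sum_{j=1}^d W_{j\ell},\qquad
F_{i\ell}=\frac1d\sum_{j=1}^d W_{j\ell}X_{ij}\qquad(1\le \ell\le m)
\tag{1}
$$

is the mean of $d$ independent Bernoulli variables, with parameter $\tau_k$, $\rho_\ell$ and $\rho_\ell\alpha_{k\ell}$ respectively.

The algorithm classifies the rows using $\overline X_i$ alone. The other frequencies are not observed. They serve in the proof, where $R_\ell$ controls the class proportions and $F_{i\ell}$ controls the block means.

### 3.2 Algorithm

The inputs are the matrix and two thresholds $S_g,S_m>0$.

1. Sort the rows by their means $\overline X_i$. Cut the list wherever two consecutive means differ by more than $S_g$. The pieces are the estimated row classes, and $\widehat g$ is their number.
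2. Treat the columns likewise with the threshold $S_m$, obtaining $\widehat m$ classes.
3. Let $\widehat\pi_k$ and $\widehat\rho_\ell$ be the proportions of the estimated classes, and let $\widehat\alpha_{k\ell}$ be the mean of the cells of the estimated block $(k,\ell)$. Set $\widehat\theta=(\widehat\pi,\widehat\rho,\widehat\alpha)$.

## 4 Identifiability: assumptions on the model parameters

Put

$$
\pi_{\min}=\min_k\pi_k,\quad \rho_{\min}=\min_\ell\rho_\ell,\quad
\delta_\pi=\min_{k\ne k'}|\tau_k-\tau_{k'}|,\quad \delta_\rho=\min_{\ell\ne\ell'}|\xi_\ell-\xi_{\ell'}|,
$$

with $\min\emptyset=+\infty$. As in [3], we assume

$$
\pi_{\min}>0,\qquad \rho_{\min}>0,\qquad \delta_\pi>0,\qquad \delta_\rho>0. \tag{I}
$$

Thus every class can occur, and distinct classes have distinct expected marginals.

## 5 Consistency

### 5.1 Label switching and the error event

Classes can be recovered only up to their numbering. For $t>0$, we say that LG *succeeds with precision $t$* if the following three statements hold:

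- $\widehat g=g$ and $\widehat m=m$;
- the estimated classes can be renumbered so that every row and every column receives its true label;
- after this renumbering, $\|\widehat\theta-\theta\|_\infty\le t$.

Let $\mathcal E_t$ be the complementary event. It is the error event studied in [3], and it decreases as $t$ increases.

### 5.2 A non-asymptotic upper bound

**Theorem 1 (Concentration inequality).** *Assume (I), $0<S_g<\delta_\pi$ and $0<S_m<\delta_\rho$. For $0<t\le1$, let*

$$
\varepsilon=\min(S_g,\ \delta_\pi-S_g,\ t\rho_{\min}),\qquad
\eta=\min(S_m,\ \delta_\rho-S_m,\ t\pi_{\min}).
$$

*Then, for all $n,d\ge1$,*

$$
\mathbb P(\mathcal E_t)\le(4m+2)\,n\,e^{-d\varepsilon^2/2}+(4g+2)\,d\,e^{-n\eta^2/2}.
$$

The proof is in Appendix A. This bound takes the place of Theorem 1 of [3], which does not hold for all sizes and parameters (Appendix D.1).

### 5.3 Consistency of the estimators

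The thresholds now depend on $(n,d)$. Limits are taken along any sequence of sizes with $n,d\to\infty$. The following is the main theorem of [3].

**Theorem 2 (Consistency).** *Let $\theta$ be fixed and satisfy (I). Assume that*

$$
S_g\to0,\quad S_m\to0,\quad
\liminf S_g\sqrt{\frac d{\log n}}>\sqrt2,\quad
\liminf S_m\sqrt{\frac n{\log d}}>\sqrt2. \tag{TA}
$$

*Then $\mathbb P(\mathcal E_t)\to0$ for every $t>0$.*

The proof is in Appendix B. It gives slightly more: the fixed $t$ may be replaced by the vanishing sequence $\max(S_g/\rho_{\min},\,S_m/\pi_{\min})$.

### 5.4 Consistency when the parameters vary

**Theorem 3 (Varying parameters).** *Let $g$, $m$ and $\theta$ depend on $(n,d)$. Assume (I), (TA) and*

$$
\liminf\frac{\delta_\pi}{S_g}>2,\qquad \liminf\frac{\delta_\rho}{S_m}>2, \tag{MA.1}
$$

$$
\frac{n\pi_{\min}}{\log n}\to\infty,\qquad \frac{d\rho_{\min}}{\log d}\to\infty. \tag{MA.2'}
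$$

*Then $\mathbb P(\mathcal E_t)\to0$ for every $t>0$.*

The proof is in Appendix C.

**Remark.** An earlier version of [3] assumed $(\pi_{\min}\rho_{\min})^2\min(n,d)\to\infty$, which implies (MA.2'). Theorem 3 of the revised version assumes only $n\pi_{\min}\to\infty$ and $d\rho_{\min}\to\infty$. This is not sufficient, since consistency can fail when $n=d$ and $n\pi_{\min}=d\rho_{\min}=\frac15\log n$ (Appendix D.2).

## 6 Conclusion and discussion

The proof in [3] uses five probabilistic estimates. They concern empty classes, the marginals, the class proportions, the block means given the labels, and the Laplace transform of the random block sizes. The last three must then be combined with the event that the classification is correct. One could replace these three by the limit theory of the complete-data estimators [4], but this is still a second probabilistic argument, and it gives no explicit bound.

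Here there is one estimate, applied to averages of deterministic length, and everything after it holds pointwise. The additional frequencies in (1) multiply the bound for the row means by $2m+1$. The strict inequalities in (TA) absorb this factor, so the constant $\sqrt2$ is unchanged.

The method ignores cancellation between rows. It therefore does not detect the rate $(nd)^{-1/2}$ of the block means established in [4], which consistency does not require.

## Appendix A. Proof of Theorem 1

The only external result used is Hoeffding's inequality [8]: if $Y$ is the mean of $N$ independent Bernoulli variables with parameter $p$, then $\mathbb P(|Y-p|\ge u)\le2e^{-2Nu^2}$ for all $u>0$.

Call row $i$, with label $k$, *typical* if for every $\ell$

$$
\begin{aligned}
&\text{(a)}\quad |\overline X_i-\tau_k|<\tfrac12\min(S_g,\delta_\pi-S_g),\\
&\text{(b)}\quad |R_\ell-\rho_\ell|<\tfrac12\,t\rho_\ell,\\
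&\text{(c)}\quad |F_{i\ell}-\rho_\ell\alpha_{k\ell}|<\tfrac12\,t\rho_\ell .
\end{aligned}
$$

Define typical columns by transposition. Each of these $2m+1$ tolerances is at least $\varepsilon/2$. By (1) and Hoeffding's inequality, each inequality fails with probability at most $2e^{-d\varepsilon^2/2}$, given $Z_i$ and hence unconditionally. By a union bound, the probability that some row or column is not typical is at most the bound of the theorem.

Suppose now that all rows and columns are typical. We check that LG succeeds with precision $t$.

*Classes.* By (b) and $t\le1$, no column class is empty. Symmetrically, no row class is empty. By (a), the means of two rows with the same label differ by less than $S_g$, so no cut separates these rows. The means of two rows with different labels differ by more than $\delta_\pi-(\delta_\pi-S_g)=S_g$, so the sorted list is cut wherever the label changes. The pieces are therefore exactly the $g$ true row classes. The same holds for the columns. Give the estimated classes their true numbers.

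*Parameters.* We now have $\widehat\rho_\ell=R_\ell$, so (b) gives $|\widehat\rho_\ell-\rho_\ell|<t$. Symmetrically, $|\widehat\pi_k-\pi_k|<t$. The average of $F_{i\ell}$ over the rows of class $k$ equals $\widehat\rho_\ell\widehat\alpha_{k\ell}$. Averaging (c) over these rows, and using (b) and $0\le\widehat\alpha_{k\ell}\le1$, we get

$$
\rho_\ell\,|\widehat\alpha_{k\ell}-\alpha_{k\ell}|
\le|\widehat\rho_\ell\widehat\alpha_{k\ell}-\rho_\ell\alpha_{k\ell}|+\widehat\alpha_{k\ell}\,|\rho_\ell-\widehat\rho_\ell|
<t\rho_\ell .
$$

Hence $\|\widehat\theta-\theta\|_\infty<t$. ∎

## Appendix B. Proof of Theorem 2: consistency

Apply Theorem 1 with precision $t'=\max(S_g/\rho_{\min},\,S_m/\pi_{\min})$, which tends to $0$. For large $n,d$ we have $t'\le\min(t,1)$, $2S_g\le\delta_\pi$ and $2S_m\le\delta_\rho$, so that $\varepsilon=S_g$ and $\eta=S_m$. By (TA), there is $c>1$ such that eventually $dS_g^2/2\ge c\log n$ and $nS_m^2/2\ge c\log d$. Therefore

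$$
\mathbb P(\mathcal E_t)\le\mathbb P(\mathcal E_{t'})\le(4m+2)\,n^{1-c}+(4g+2)\,d^{1-c}\longrightarrow0. \qquad ∎
$$

## Appendix C. Proof of Theorem 3: varying parameters

We may assume $t\le1$ and, transposing the matrix when necessary, $n\le d$. The deterministic part of Appendix A uses only (a), (b), (c) for the rows and (a), (b) for the columns.

By (MA.1), the tolerances in (a) are eventually $S_g/2$ and $S_m/2$. With $c$ as in Appendix B, condition (a) therefore fails for some row or column with probability at most $2n^{1-c}+2d^{1-c}\to0$.

For (b) and (c) we use Bernstein's inequality [2, Chapter 2]. With $Y$ as in Appendix A, it states that

$$
\mathbb P(|Y-p|\ge u)\le2\exp\Big(-\frac{Nu^2}{2(p+u/3)}\Big).
$$

When $p\le q$ and $u=tq/2$, the right-hand side is at most $2e^{-t^2Nq/10}$.

By (MA.2'), eventually $g\le1/\pi_{\min}\le n$ and $m\le1/\rho_{\min}\le d$. Conditions (b) and (c) for the rows then consist of $m+nm\le2d^2$ inequalities, and (b) for the columns consists of $g\le n$ inequalities. The probability that one of them fails is at most

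$$
4d^2e^{-t^2d\rho_{\min}/10}+2n\,e^{-t^2n\pi_{\min}/10},
$$

which tends to $0$ by (MA.2'). ∎

## Appendix D. Two counterexamples

These examples explain why Theorems 1 and 3 above differ from their counterparts in [3]. Their parameters depend on $n$, so they do not affect Theorem 2.

### D.1 The non-asymptotic bound

Theorem 1 of [3] bounds $\mathbb P(\mathcal E_t)$ by

$$
\begin{aligned}
&2ne^{-\frac d2\min(S_g,\delta_\pi-S_g)^2}+2de^{-\frac n2\min(S_m,\delta_\rho-S_m)^2}+2ge^{-2nt^2}+2me^{-2dt^2}\\
&\quad+g(1-\pi_{\min})^n+m(1-\rho_{\min})^d+2gm\big[1-\pi_{\min}\rho_{\min}(1-e^{-2t^2})\big]^{nd}.
\end{aligned}
\tag{2}
$$

The last term is derived by treating the $nd$ variables $\mathbf 1\{Z_i=k,\,W_j=\ell\}$ as independent, which in general they are not.

Fix an integer $r\ge2$, and put $\lambda=2r^2$ and $t=1/(2r)$. Take $n=d$, $g=m=2$, $S_g=S_m=1/4$ and

$$
\pi=\rho=\Big(\frac\lambda n,\,1-\frac\lambda n\Big),\qquad
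\alpha=\begin{pmatrix}1/2&3/4\\3/4&1/4\end{pmatrix}.
$$

As $n\to\infty$, both $\delta_\pi$ and $\delta_\rho$ tend to $1/2$, and (2) tends to

$$
4e^{-\lambda}+8\exp\big(-\lambda^2(1-e^{-1/\lambda})\big)\le18\,e^{-2r^2},
$$

where we used $1-e^{-x}\ge x-x^2/2$.

Consider the event that the first row class and the first column class each have $r^2$ members, and that their block contains exactly $h=(r^4+r^3)/2+1$ ones. The mean of this block exceeds $1/2+t$, so $\mathcal E_t$ occurs whether or not the classification is correct. By the Poisson limit of the binomial law, the probability of this event tends to

$$
\Big(\frac{e^{-\lambda}\lambda^{r^2}}{(r^2)!}\Big)^2\binom{r^4}{h}2^{-r^4}
=\exp\Big(-\big(\tfrac52-2\log2\big)r^2+O(\log r)\Big),
$$

where the equality follows from Stirling's formula. Since $\frac52-2\log2<2$, the bound (2) is violated when $r$, and then $n$, are large enough.

### D.2 Small class proportions

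Take $n=d$, $g=m=\lfloor n^{1/4}\rfloor$, $\alpha_{k\ell}=(k+\ell)/(3g)$ and $S_g=S_m=2\sqrt{\log n/n}$. Let $\pi_k=\rho_k=p=\log n/(5n)$ for $k<g$, and give the remaining mass to the last class. Then $\delta_\pi=\delta_\rho=1/(3g)$, conditions (I), (TA) and (MA.1) hold, and $n\pi_{\min}=d\rho_{\min}\to\infty$.

Let $U$ be the number of empty row classes among the first $g-1$. Then $\mathbb EU=(g-1)(1-p)^n\sim n^{1/20}$. Since $(1-2p)^n\le(1-p)^{2n}$, we have $\operatorname{Var}U\le\mathbb EU$, and Chebyshev's inequality gives $\mathbb P(U=0)\le1/\mathbb EU\to0$. The algorithm never returns an empty class, so $\mathbb P(\mathcal E_t)\to1$ for every $t>0$.
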